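\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\sh}{\mathbin{{\sqcup}\mkern-3mu{\sqcup}}}
\newcommand{\mc}{\mathbin{\check{\circ}}}
\newcommand{\wf}{\mathbin{\hat{\circ}}}
\newcommand{\de}[1]{{}^{\delta}#1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dyn}{\mathbin{\check{@}}}
\newcommand{\stat}{\mathbin{\bar{@}}}
\newcommand{\eps}{\varepsilon}

\title{A Left-Shift Approach to Multiplicative\\ Dynamic and Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Venkatesh's theorems on multiplicative output feedback of multivariable Chen-Fliess series. For a purely improper feedback series, these theorems give the closed-loop generating series and show that feedback is a group action. The feedback may be dynamic or, when the plant is proper, static. The proof multiplies the left-shift operators by the open-loop series and writes down the closed-loop coefficients directly. Both theorems then take a few lines, and no fixed point theorem is needed. If the feedback series is not purely improper, the coefficient formula still holds and defines a monoid action. Together with known results on cascades, it also shows that both feedback connections preserve local convergence.
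\end{abstract}

\section{Introduction}

Let a plant $y=F_c[u]$ be given by a Chen-Fliess series \citep{Fl81}. In \emph{multiplicative dynamic output feedback} its input is $u=vF_d[y]$, where $v$ is the external input and the product is componentwise. In the \emph{static} version a formal memoryless map $f_d$ takes the place of $F_d$, and $c$ is assumed proper. Building on \citet{GL05} for additive feedback and on \citet{GE17} for single-input, single-output affine feedback, \citet{V22} proved that for purely improper $d$ the two closed loops have the generating series
\[
c\mc\de{(d^{\sh-1}\circ c)^{\circ-1}}
\qquad\text{and}\qquad
c\mc\de{(d^{-1}\wf c)^{\circ-1}},
\]
and that each formula defines a right group action on the plants. The objective here is a simpler proof of these statements, for any number of inputs and outputs and with no convergence assumption.

The original proof rests on three distributive laws, three contraction estimates, four associativity laws, and a feedback group whose inverses come from the contraction mapping theorem. Most of these are quoted or adapted from earlier papers. Each action law is then checked by a long calculation with nested group inverses. The later treatment of the dynamic case by \citet[Sections 2--3]{EV23} follows the same route.

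The present proof starts from the observation that multiplying the input $u_i$ by a function $h_i$ of the state multiplies the $i$th vector field by $h_i$. For generating series the vector fields are the left shifts, and rescaling them gives an explicit operator $S_h$. The closed loop turns out to be $S_hc$, where $h$ is the \emph{open-loop} series $d\circ c$ or $d\wf c$, so there is no equation to solve. The action law says that rescaling twice is rescaling by the product, so it involves no inverses. One induction (Lemma~\ref{le:chain}) supplies the algebraic identities, and a comparison of word lengths gives uniqueness.

The ingredients have precedents. The definition of $S_h$ is the iterated Lie derivative formula of \citet{Fl81}, applied to the universal system of \citet{KS97}. The closest work in method is \citet{GE20}, where formal Lie derivatives on a product of formal groups, one for each subsystem, give the series of additive and multiplicative networks of convergent single-input, single-output systems. Iterated derivations also describe the antipode for additive feedback \citep{EG15}. Proving identities through left shifts is a standard technique; see \citet{R03}. Lemma~\ref{le:S}(c) is a form of the mixed associativity in \citet{GE17} and \citet{V22}. Lemmas~\ref{le:S}(b) and~\ref{le:inv} are explicit counterparts of the composition and inversion rules of a post-group \citep{BGST24}, a structure found in feedback by \citet{EV23} and \citet{EGV23}. The contribution of this paper is to derive the feedback formulas and the action laws from the single operator $S_h$, which acts on the algebra of the plant alone.

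Section~\ref{sec:prelim} contains the definitions and three lemmas. Sections~\ref{sec:dyn} and~\ref{sec:stat} treat dynamic and static feedback. Section~\ref{sec:conv}, which is not part of the main proof, applies the coefficient formula to local convergence, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,\ldots,x_m\}$ and $X'=\{x'_0,\ldots,x'_q\}$ be alphabets of noncommuting letters, and let $\tilde X=\{\tilde x_1,\ldots,\tilde x_q\}$ consist of commuting letters. Write
\[
A=\re\langle\langle X\rangle\rangle,\qquad
A'=\re\langle\langle X'\rangle\rangle,\qquad
\tilde A=\re[[\tilde X]]
\]
for the spaces of formal series $f=\sum_\eta(f,\eta)\eta$. The constant term is $\eps f=(f,\emptyset)$. The \emph{order} of $f$ is the least length of a word with nonzero coefficient. The \emph{left shifts} on $A$ are defined by $(\partial_if,\eta)=(f,x_i\eta)$, so that
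\[
f=\eps f+\sum_{i=0}^m x_i\,\partial_if .
\]
The left shifts on $A'$ are written $\partial'_j$.

The space $\tilde A$ carries the usual (Cauchy) product. The spaces $A$ and $A'$ carry the commutative and associative \emph{shuffle product}, whose recursive definition reads
\[
\eps(f\sh g)=\eps f\,\eps g,\qquad
\partial_i(f\sh g)=\partial_if\sh g+f\sh\partial_ig .
\]
Thus the left shifts are derivations. A \emph{homomorphism} will mean a unital $\re$-algebra homomorphism for these products.

Products and linear maps act on vectors of series componentwise, and $\one=(1,\ldots,1)$. Every vector $g=(g_1,\ldots,g_\ell)$ is given the extra component $g_0:=1$ when the index $0$ is called for. The vector is \emph{proper} if $g_1,\ldots,g_\ell$ all have constant term zero, and \emph{purely improper} if none of them does. By the geometric series, the purely improper vectors are exactly the invertible ones. The inverse is written $g^{\sh-1}$ for the shuffle product and $g^{-1}$ for the Cauchy product.

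\subsection{Chen-Fliess Series and Their Interconnections}

The Chen-Fliess series of $c\in A^q$ is the formal sum $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where $E_\emptyset=1$, $u_0=1$ and $E_{x_i\eta}[u](t)=\int_{t_0}^tu_i(\tau)E_\eta[u](\tau)\,d\tau$. The formal static map of $d\in\tilde A^m$ is $f_d(y)=\sum_\eta(d,\eta)y^\eta$. Multiplying outputs corresponds to the shuffle product, and integrating against the $i$th input corresponds to prefixing $x_i$. The cascades $F_f[vF_g[v]]$, $F_d[F_c[v]]$ and $f_d(F_c[v])$ are therefore described by the following three products \citep{Fe80,GT12,V22}.

\begin{definition}
Let $g\in A^m$ and $c\in A^q$. The \emph{multiplicative mixed composition} $f\mc\de g$, the \emph{composition} $d\circ c$ and, for proper $c$, the \emph{Wiener-Fliess composition} $d\wf c$ send the empty word on the left to $1$ and satisfy
\begin{align}
(x_i\eta)\mc\de g&=x_i\bigl(g_i\sh(\eta\mc\de g)\bigr),&&0\le i\le m,\label{eq:mc}\\
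(x'_j\eta)\circ c&=x_0\bigl(c_j\sh(\eta\circ c)\bigr),&&0\le j\le q,\label{eq:comp}\\
(\tilde x_j\eta)\wf c&=c_j\sh(\eta\wf c),&&1\le j\le q.\label{eq:wf}
\end{align}
In each case the image of $\eta$ has order at least $|\eta|$. The products extend term by term to left arguments in $A$, $A'$ and $\tilde A$, respectively.
\end{definition}

All three products keep the constant term of the left argument. Applying left shifts to \eqref{eq:mc} and \eqref{eq:comp} gives
\begin{gather}
\partial_i(f\mc\de g)=g_i\sh\bigl((\partial_if)\mc\de g\bigr),\label{eq:dmc}\\
\partial_0(d\circ c)=\sum_{j=0}^qc_j\sh\bigl((\partial'_jd)\circ c\bigr),\qquad
\partial_i(d\circ c)=0\quad(i\ge1).\label{eq:dcomp}
\end{gather}

Write $f\equiv_nf'$ if $f$ and $f'$ agree on all words of length less than $n$. Any two series satisfy $f\equiv_0f'$. Sums and shuffles respect $\equiv_n$, and prefixing a letter improves it to $\equiv_{n+1}$. Hence \eqref{eq:mc}--\eqref{eq:wf} show that $\circ$ and $\wf$ respect $\equiv_n$ in the right argument, and that
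\begin{equation}\label{eq:causal}
g\equiv_ng'\quad\Longrightarrow\quad f\mc\de g\equiv_{n+1}f\mc\de{g'}.
\end{equation}

The first lemma says that a rule such as \eqref{eq:dmc} or \eqref{eq:dcomp} determines a map and forces it to be multiplicative.

\begin{lemma}\label{le:chain}
Let $B$ be $A$ or $A'$, let $D_j$ be finitely many derivations of $B$, and let $a_{ij}\in A$. At most one linear map $T:B\to A$ satisfies
\[
\eps Tf=\eps f,\qquad \partial_iTf=\sum_ja_{ij}\sh TD_jf\qquad(f\in B,\ 0\le i\le m),
\]
and such a map is a homomorphism.
\end{lemma}

\begin{proof}
The coefficients of length at most $n$ of all the series $Tf$ determine those of length $n+1$, so $T$ is unique. Since $D_j1=0$, one has $T1=1$. The series $R(f,g)=T(f\sh g)-Tf\sh Tg$ has constant term zero, and the Leibniz rule gives
\[
\partial_iR(f,g)=\sum_ja_{ij}\sh\bigl(R(D_jf,g)+R(f,D_jg)\bigr).
\]
So if $R(f,g)\equiv_n0$ for all $f,g$, then $R(f,g)\equiv_{n+1}0$ for all $f,g$. Hence $R=0$.
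\end{proof}

In particular, $f\mapsto f\mc\de g$ and $d\mapsto d\circ c$ are homomorphisms. So is $d\mapsto d\wf c$, since it is the substitution $\tilde x_j\mapsto c_j$ in a commutative power series.

\subsection{Rescaled Left Shifts}

\begin{definition}
For $h\in A^m$, consider the derivations $D_if=h_i\sh\partial_if$, $0\le i\le m$. Define $S_h:A\to A$ by
\begin{equation}\label{eq:S}
(S_hf,\,x_{i_1}\cdots x_{i_n})=\eps\,(D_{i_n}\cdots D_{i_1}f),\qquad n\ge0 .
\end{equation}
\end{definition}

By construction $S_{\one}$ is the identity, $\eps S_hf=\eps f$, and
\begin{equation}\label{eq:dS}
\partial_iS_hf=S_h(h_i\sh\partial_if).
\end{equation}
Thus $S_h$ is a homomorphism by Lemma~\ref{le:chain}. The feedback theorems rest on the next three identities.

\begin{lemma}\label{le:S}
Let $h,k\in A^m$ and $c\in A^q$. Then:
\begin{enumerate}
\item[(a)] $S_hf=f\mc\de{(S_hh)}$ for all $f\in A$;
\item[(b)] $S_{S_hk}\,S_h=S_{h\sh k}$;
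\item[(c)] $S_h(d\circ c)=d\circ S_hc$ for $d\in A'$ and, if $c$ is proper, $S_h(d\wf c)=d\wf S_hc$ for $d\in\tilde A$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the maps in (a) and (b) keep constant terms, so by Lemma~\ref{le:chain} it suffices to compare their rules for left shifts.

(a) By \eqref{eq:dS}, $\partial_iS_hf=S_hh_i\sh S_h\partial_if$. This is the rule \eqref{eq:dmc} with $g=S_hh$.

(b) Put $U=S_{S_hk}$. Two uses of \eqref{eq:dS} give
\[
\partial_iUS_hf=U(S_hk_i\sh\partial_iS_hf)=US_h(k_i\sh h_i\sh\partial_if).
\]
This is the rule \eqref{eq:dS} for $S_{h\sh k}$.

(c) By (a) and \eqref{eq:mc}, the homomorphism $S_h$ commutes with prefixing $x_0$. The series $\eta\circ c$ and $\eta\wf c$ are built from $1$ and the $c_j$ by shuffling and prefixing $x_0$ only, so the claim holds when $d$ is a word $\eta$. By (a), $S_h$ does not lower order, so it passes through the sum over $\eta$.
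\end{proof}

\subsection{The Multiplicative Feedback Inverse}

The symbol $\de g$ stands for the map $v\mapsto vF_g[v]$. Such maps compose according to
\[
\de k\circ\de g:=\de{\bigl(g\sh(k\mc\de g)\bigr)},\qquad g,k\in A^m,
\]
with identity $\de\one$, and $k^{\circ-1}$ denotes the series $g$ for which $\de g$ is the two-sided inverse of $\de k$. The next lemma computes it. The lemma serves only to put the closed-loop series in the form given by \citet{V22}.

\begin{lemma}\label{le:inv}
Let $h\in A^m$ be purely improper and $k=h^{\sh-1}$. Then $\de k$ has a unique two-sided inverse, and $k^{\circ-1}=S_hh$.
\end{lemma}

\begin{proof}
For every $g$, the series $k\mc\de g$ and $h\mc\de g$ are shuffle inverses. So $\de k\circ\de g=\de\one$ is equivalent to $g=h\mc\de g$. This equation has at most one solution by \eqref{eq:causal}, and $g=S_hh$ solves it by Lemma~\ref{le:S}(a).

For the other side, put $U=S_{S_hk}$. By Lemma~\ref{le:S}(b), $US_h$ is the identity. Lemma~\ref{le:S}(a), applied to $U$, then gives $h=Ug=g\mc\de{(US_hk)}=g\mc\de k$. Hence $\de g\circ\de k=\de{(k\sh h)}=\de\one$.
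\end{proof}

\section{Multiplicative Dynamic Output Feedback}\label{sec:dyn}

Let $c\in A^q$ and $d\in(A')^m$. Substituting $y=F_e[v]$ in the loop relation $y=F_c[vF_d[y]]$ gives
\begin{equation}\label{eq:dynloop}
e=c\mc\de{(d\circ e)}.
\end{equation}
As in \citet{V22}, a generating series for the closed loop means a solution $e\in A^q$ of this equation. The following theorem contains Theorems~3.1 and~3.2 of that paper.

\begin{theorem}\label{th:dyn}
For all $c\in A^q$ and $d\in(A')^m$, equation \eqref{eq:dynloop} has exactly one solution, namely $c\dyn d:=S_{d\circ c}\,c$. If $d$ is purely improper, then
\[
c\dyn d=c\mc\de{(d^{\sh-1}\circ c)^{\circ-1}}.
\]
\end{theorem}

\begin{proof}
Put $h=d\circ c$ and $e=S_hc$. By Lemma~\ref{le:S}(a) and (c),
\[
e=c\mc\de{(S_hh)}=c\mc\de{(d\circ e)}.
\]
If two solutions satisfy $e\equiv_ne'$, then $d\circ e\equiv_nd\circ e'$, and so $e\equiv_{n+1}e'$ by \eqref{eq:causal}. Hence the solution is unique. If $d$ is purely improper, then $h$ has the shuffle inverse $d^{\sh-1}\circ c$, and Lemma~\ref{le:inv} gives $S_hh=(d^{\sh-1}\circ c)^{\circ-1}$.
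\end{proof}

The next theorem contains the transformation group property, Theorem~3.3 of \citet{V22}.

\begin{theorem}\label{th:dynact}
For all $c\in A^q$ and $d,d'\in(A')^m$,
\[
c\dyn\one=c,\qquad (c\dyn d)\dyn d'=c\dyn(d\sh d').
\]
In particular, $\dyn$ is a right action on $A^q$ of the shuffle group of purely improper series in $(A')^m$.
\end{theorem}

\begin{proof}
First, $c\dyn\one=S_{\one}c=c$. Put $h=d\circ c$ and $k=d'\circ c$, so that $h\sh k=(d\sh d')\circ c$. By Lemma~\ref{le:S}(c) and (b),
\[
(c\dyn d)\dyn d'=S_{d'\circ S_hc}\,S_hc=S_{S_hk}\,S_hc=S_{h\sh k}\,c=c\dyn(d\sh d').\qedhere
\]
\end{proof}

\begin{example}
Let $m=q=1$, $c=x_1$ and $d=\sum_{n\ge0}n!\,(x'_1)^n=(1-x'_1)^{\sh-1}$. Then $h=(1-x_0x_1)^{\sh-1}$, and
\[
D_0x_1=0,\qquad D_1x_1=h,\qquad D_0h=h\sh h\sh x_1,\qquad D_1h=0 .
\]
Formula \eqref{eq:S} gives
\[
c\dyn d=x_1+x_1x_0x_1+3x_1x_0x_1x_0x_1+4x_1x_0^2x_1^2+\cdots,
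\]
in agreement with \citet[Example 4.3]{EV23}.
\end{example}

\section{Multiplicative Static Output Feedback}\label{sec:stat}

Now let $c\in A^q$ be proper and $d\in\tilde A^m$. The loop relation $y=F_c[vf_d(y)]$ becomes
\begin{equation}\label{eq:statloop}
e=c\mc\de{(d\wf e)},
\end{equation}
where $e$ must be proper for the right side to be defined. The two theorems below contain Theorems~4.1--4.3 of \citet{V22}. (The product printed as $d^{-1}\circ c$ in Theorem~4.2 there is the $d^{-1}\wf c$ of its Theorem~4.1.)

\begin{theorem}\label{th:stat}
For all proper $c\in A^q$ and all $d\in\tilde A^m$, equation \eqref{eq:statloop} has exactly one proper solution, namely $c\stat d:=S_{d\wf c}\,c$. If $d$ is purely improper, then
\[
c\stat d=c\mc\de{(d^{-1}\wf c)^{\circ-1}}.
\]
\end{theorem}

\begin{proof}
Put $h=d\wf c$. The series $e=S_hc$ is proper because $S_h$ keeps constant terms, and $e=c\mc\de{(S_hh)}=c\mc\de{(d\wf e)}$ by Lemma~\ref{le:S}(a) and (c). Uniqueness follows from \eqref{eq:causal} as before. If $d$ is purely improper, then $h^{\sh-1}=d^{-1}\wf c$, and Lemma~\ref{le:inv} gives $S_hh=(d^{-1}\wf c)^{\circ-1}$.
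\end{proof}

\begin{theorem}\label{th:statact}
For all proper $c\in A^q$ and all $d,d'\in\tilde A^m$,
\[
c\stat\one=c,\qquad(c\stat d)\stat d'=c\stat(d\cdot d').
\]
In particular, $\stat$ is a right action on the proper series in $A^q$ of the Cauchy group of purely improper series in $\tilde A^m$.
\end{theorem}

\begin{proof}
Again $c\stat\one=S_{\one}c=c$. With $h=d\wf c$ and $k=d'\wf c$, Lemma~\ref{le:S}(c) and (b) give $(c\stat d)\stat d'=S_{S_hk}\,S_hc=S_{h\sh k}\,c$, and $h\sh k=(d\cdot d')\wf c$.
\end{proof}

\section{Local Convergence of the Feedback Products}\label{sec:conv}

The main proof is now complete. This section applies \eqref{eq:S} to a question raised at the end of \citet{V22}. A vector of series over $X$ or $X'$ is \emph{locally convergent} if there are $K,M>0$ such that each component $f$ satisfies $|(f,\eta)|\le KM^{|\eta|}|\eta|!$ for all $\eta$. Over $\tilde X$ the bound is $KM^{|\eta|}$. Two known facts are used here, and nowhere else. If $c$ and $d$ are locally convergent, then so is $d\circ c$ \citep{GL05,TG12}, and so is $d\wf c$ when $c$ is proper \citep[Section 6]{VG21}.

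\begin{corollary}
Let $c\in A^q$ be locally convergent. If $d\in(A')^m$ is locally convergent, then so is $c\dyn d$. If $c$ is proper and $d\in\tilde A^m$ is locally convergent, then so is $c\stat d$.
\end{corollary}

\begin{proof}
Let $h$ be $d\circ c$ or $d\wf c$, and choose constants $K\ge1$ and $M$ valid for both $c$ and $h$. The coefficients of $c_1,\ldots,c_q$ and $h_0,\ldots,h_m$ are bounded in absolute value by those of
\[
p=\sum_\eta KM^{|\eta|}|\eta|!\,\eta=K\bigl(1-M(x_0+\cdots+x_m)\bigr)^{\sh-1}.
\]
Shuffles and left shifts preserve such bounds. For every $i$ one has $\partial_ip=(M/K)\,p^{\sh2}$, and hence $p\sh\partial_i(p^{\sh r})=r(M/K)\,p^{\sh(r+2)}$. For $|\eta|=n$, formula \eqref{eq:S} therefore gives
\[
|(S_hc_j,\eta)|\le1\cdot3\cdots(2n-1)\,(M/K)^nK^{2n+1}\le K(2KM)^n\,n!.\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Multiplicative output feedback, whether dynamic or static around a proper plant, rescales the left shifts by the open-loop series. This gives the closed-loop coefficients and the action law for every feedback series. Pure improperness is needed only to write the answer with a composition inverse and to make the acting monoid a group. The description of the feedback invariants, also proposed in \citet{V22}, is not addressed here. Formula \eqref{eq:S} may be a useful starting point for it.

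\end{document}
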